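# The Cost of Attribute Obfuscation against Colluding Vendors

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who shares data with several prediction vendors may wish to hide a sensitive attribute even if some of them pool what they receive. Known trade-offs between accuracy and obfuscation treat one recipient, and they vanish when the target is independent of the attribute. We suppose that any $s$ targets are jointly independent of the attribute, and ask what it costs to hide it perfectly from any $t>s$ vendors. We determine the worst-case joint error as $t\to\infty$ with $s/t\to\theta$. For binary tasks it is $\min\{1/2,\,1-\theta\}$. For tasks with $q\ge5$ classes it is $(1-1/q)\min\{1,\,2-2\theta^2\}$. The lower bound holds for every encoder and needs only polynomially many vendors. It is matched by randomized response combined with exponentially rare decoys. We also show that an exponentially small inference advantage can lower the error by a constant. When the number of classes is unrestricted, we obtain the entire trade-off curve, which for $\theta>1/2$ jumps at advantage zero.

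## 1 Introduction

Personal data seldom goes to a single service. One purchase history may feed a recommender, a credit model and many advertisers, each with its own prediction task. The owner can sanitize each release so that it says nothing about a sensitive attribute $A$, but releases that are harmless separately may reveal $A$ together. For example, let $Y_1$ be a fair coin independent of $A$, and let $Y_2=Y_1\oplus A$. Each target is independent of $A$, while the pair determines it.

Zhao, Chi, Tian and Gordon [1] analyzed one vendor with a binary task and no side information. They showed that the sum of the errors on the two groups is at least $\frac12(d_{\rm JS}-\sqrt{\mathrm{Adv}})_+^2$. Here $\mathrm{Adv}$ is the adversary's inference advantage, and $d_{\rm JS}$ is the Jensen–Shannon distance between the groups' label distributions. Later work found the exact cost of perfect obfuscation for one task [2, 3]. If the encoder knows the target, this cost is zero whenever the target is independent of $A$. More generally, if any $s$ targets are jointly independent of $A$, then giving each vendor its true label is safe against $s$ colluders. This leads to our question:

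> *How much accuracy must be given up to resist larger coalitions? How large can a lower bound on the joint error be when the bound for every single task is zero?*

**Our Contributions** Let $t$ be the coalition size and $s/t\to\theta$. A natural scheme keeps each label with probability slightly below $\theta$ and randomizes the others, so that a coalition rarely sees more than $s$ true labels. Its advantage is exponentially small but in general positive. We determine how much of this accuracy survives under perfect obfuscation.

- With two classes, the retention rate $\theta$ is attainable. With five or more, the rate $\theta^2$ is attainable.
- In the worst case, no encoder improves on both this scheme and the baseline that serves only one group. The baseline is therefore asymptotically optimal once $t\ge2s$ for binary tasks, and once $t\ge\sqrt2\,s$ for five or more classes.
- Exponentially small leakage permits the rate $\sqrt{\theta(2-\theta)}$ for binary tasks. With unrestricted label sets, the optimal joint error at any fixed advantage $\delta>0$ is $(1-\delta)\min\{1,2-2\theta\}$.

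Both bounds for perfect obfuscation reduce to the same question about polynomials with a high-order zero at the origin.

## 2 Preliminaries

**Problem Setup** A data owner has an attribute $A\in\{0,1\}$ and labels $Y=(Y_1,\dots,Y_m)\in[q]^m$. She applies a randomized encoder and sends a representation $Z_i$ to vendor $i$, who predicts $Y_i$ from it. The representations may be arbitrarily correlated. An adversary observes any $t$ of them.

The encoder knows the distribution and sees $(A,Y)$. Any other input can be simulated from $(A,Y)$, so our lower bounds hold for every choice of input features. Replacing $Z_i$ by the vendor's prediction preserves the errors and cannot help the adversary. We therefore take $Z_i\in[q]$ to be the prediction itself.

**Notation** Let $\mathcal D_a$ be the law of $Y$ given $A=a$. We write $Z_S=(Z_i)_{i\in S}$ and $x_+=\max\{x,0\}$. For a real polynomial $P$, $\operatorname{ord}P$ is the order of its zero at the origin, and $\|P\|_I=\max_I|P|$. Throughout, $1\le s<t$, and limits are taken as $t\to\infty$ with $s/t\to\theta\in(0,1)$.

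**Definition 2.1 (Joint Error).** Let $\mathrm{Err}_a(Z)=\frac1m\sum_i\Pr(Z_i\ne Y_i\mid A=a)$. The joint error is $\mathrm{Err}_0(Z)+\mathrm{Err}_1(Z)$.

**Definition 2.2 (Coalition Advantage).** $\mathrm{Adv}_t(Z)$ is the maximum, over $|S|\le t$, of the total variation distance between the laws of $Z_S$ given $A=0$ and given $A=1$.

For one vendor, these are the joint error and the advantage of unrestricted adversaries in [1].

**Definition 2.3 (Cost of Collusion).**
$$C_q(s,t,\delta)=\sup_{m,\ \mathcal D_0,\mathcal D_1:\ \mathrm{Adv}_s(Y)=0}\ \ \inf_{Z:\ \mathrm{Adv}_t(Z)\le\delta}\ \big(\mathrm{Err}_0(Z)+\mathrm{Err}_1(Z)\big).$$

Unused labels do not help an encoder, so $C_q$ is nondecreasing in $q$. We set $C_\infty=\sup_qC_q$ and read $1/\infty$ as $0$. Serving one group only gives a baseline.

**Proposition 2.1.** $C_q(s,t,0)\le1-1/q$.

## 3 Main Results

Consider the randomized response channel
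$$T_\alpha(z\mid y)=\alpha\,\mathbb I(z=y)+\frac{1-\alpha}{q}.$$
Its error is $(1-1/q)(1-\alpha)$. It is a valid channel exactly when $\alpha$ belongs to
$$I_q=\Big[-\frac1{q-1},\,1\Big].$$
We put $I_\infty=[0,1]$. On a vector, $T_\alpha$ acts independently on the coordinates.

**Definition 3.1 (Critical Rate).** A nonconstant real polynomial $P$ has *type $\theta$* if $\operatorname{ord}P\ge\theta\deg P$. Let
$$b_q(\theta)=\inf\big\{\xi\in(0,1]:\ |P(\xi)|=\|P\|_{I_q}\text{ for some }P\text{ of type }\theta\big\},$$
and let $\beta_q(\theta)=\max\{1/2,\,b_q(\theta)\}$.

Both functions are nondecreasing in $\theta$. Classical results on incomplete polynomials let us evaluate them.

**Lemma 3.1.** For every $q\in\{2,3,\dots,\infty\}$, we have $\theta^2\le b_q(\theta)\le\theta$. Moreover $b_2(\theta)=\theta$, and $\beta_q(\theta)=\max\{1/2,\theta^2\}$ for $q\ge5$.

**Theorem 3.1.** Let $q\in\{2,3,\dots,\infty\}$. If $\beta_q$ is continuous at $\theta$, then
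$$C_q(s,t,0)\longrightarrow2(1-1/q)\big(1-\beta_q(\theta)\big).$$
In particular, for every $\theta\in(0,1)$,
$$C_2(s,t,0)\to\min\{\tfrac12,\,1-\theta\},\qquad C_q(s,t,0)\to(1-\tfrac1q)\min\{1,\,2-2\theta^2\}\quad(q\ge5).$$

**Remark** For $q=3,4$, monotonicity shows that the theorem covers all but countably many $\theta$, although we give no closed form. The number of classes enters the critical rate through the negative part of $I_q$. A binary label can be negated, which corresponds to $\alpha=-1$. With more classes, no channel is that strongly anticorrelated with its input.

The next two subsections give the two halves of Theorem 3.1. All proofs are in the appendix.

### 3.1 Formal Guarantees against Coalitions

Fix a test on $t$ coordinates and apply it to the output of $T_\alpha$. The difference of its expectations on the two groups is a polynomial in $\alpha$. When $\mathrm{Adv}_s(Y)=0$, this polynomial contains only the powers $\alpha^{s+1},\dots,\alpha^t$. Below the critical rate, a very small correction cancels all of them.

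**Lemma 3.2.** Suppose $0<b<b_q(\theta')$ for some $\theta'<\theta$. For large $t$ there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $I_q$, of total variation norm $\eta\le e^{-\Omega(t)}$, such that
$$\int\alpha^j\,d\sigma(\alpha)=b^j\qquad(s<j\le t).$$

The encoder chooses one of three actions, with probabilities proportional to $1$, $\sigma_-(I_q)$ and $\sigma_+(I_q)$.

1. Apply $T_b$ to $Y$.
2. Draw $\alpha$ from the normalized measure $\sigma_-$ and apply $T_\alpha$ to $Y$.
3. Draw $\alpha$ from the normalized measure $\sigma_+$ and apply $T_\alpha$ to a fresh decoy from $\mathcal D_{1-A}$.

**Theorem 3.2.** Under the conditions of Lemma 3.2, for every $m$ and every distribution with $\mathrm{Adv}_s(Y)=0$, this encoder has $\mathrm{Adv}_t(Z)=0$. Its error on each task and each group is at most $(1-1/q)(1-b)+\eta$.

**Remark** The measure $\sigma$ depends on neither $m$ nor the distribution. The distribution is used only to sample a single decoy. The encoder for $q=\infty$ works with any finite number of classes.

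### 3.2 Inherent Trade-off between Accuracy and Collusion Resistance

We now construct tasks on which no encoder does better. Fix a finite $q$ and constants
$$\theta<\theta'<1,\qquad\beta_q(\theta')<c<1,\qquad0<\varepsilon<1-c.$$
Above the critical rate, the powers $\alpha^{s+1},\dots,\alpha^t$ suffice to approximate a ramp.

**Lemma 3.3.** There are constants $\gamma\in(0,1/2)$ and $\kappa>0$ such that, for large $t$, some polynomial $P$ satisfies:

1. $\deg P\le t$, $\operatorname{ord}P\ge s+\gamma t$ and $\|P\|_{[0,1]}\le1$;
2. $|P(x)-(x-c)_+|\le\varepsilon$ for all $x\in I_q$;
3. $|P(x)|\le e^{-\kappa t}$ for all $x\in I_q$ with $x\le c$.

The labels will be hashed Shamir shares [8] of the attribute. Let $B=8/\gamma$ and choose a prime $p\in[t^B,2t^B]$. Identify $[q]$ with $\mathbb Z_q$, and $\mathbb F_p$ with a subset of $\{0,1\}^\ell$, where $\ell=\lceil\log_2p\rceil$. Let $\mathcal H$ be the family of maps
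$$h(v)=h_0+\sum_{j=1}^\ell h_jv_j\pmod q,\qquad(h_0,\dots,h_\ell)\in\mathbb Z_q^{\ell+1}.$$
The values of a uniform $h$ at two distinct points are independent and uniform.

Let $\mathcal G_a$ be the set of the $p^s$ polynomials $g\in\mathbb F_p[u]$ of degree at most $s$ whose coefficient of $u^s$ is $a$. Given $A=a$, draw $g$ uniformly from $\mathcal G_a$. There is one vendor for each $(u,h)\in\mathbb F_p\times\mathcal H$, with label
$$Y_{u,h}=h(g(u)).\tag{1}$$
Thus $m=pq^{\ell+1}=t^{O(1)}$. In either group, the values of $g$ at $s$ distinct points are independent and uniform. Hence $\mathrm{Adv}_s(Y)=0$.

Put $\chi(y,y')=(q\,\mathbb I(y=y')-1)/(q-1)$. For a prediction vector $z\in[q]^m$, define the following uniform averages:
$$\rho_u(v)=\mathbb E_h\,\chi(z_{u,h},h(v)),\qquad\alpha_g=\mathbb E_u\,\rho_u(g(u)),\qquad\bar\alpha=\mathbb E_{u,v}\,\rho_u(v).$$
Then $\alpha_g\in I_q$. If $g$ is the true polynomial, $z$ errs on a fraction $(1-1/q)(1-\alpha_g)$ of the tasks. We also use the centered correlation
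$$\tilde\alpha_g=\frac{\alpha_g-\bar\alpha}{1+qp^{-1/2}}.$$

**Lemma 3.4.** For large $t$, the following hold for all $z$ and $a$.

1. $\tilde\alpha_g\in I_q$ and $|\tilde\alpha_g-\alpha_g|\le(q+1)p^{-1/2}$.
2. $\alpha_g+\alpha_{g'}\le1+s/p$ for distinct $g,g'\in\mathcal G_0\cup\mathcal G_1$.
3. At most $8\sqrt p$ polynomials $g\in\mathcal G_a$ have $|\tilde\alpha_g|>p^{-1/4}$.
4. $\sum_{g\in\mathcal G_a}|\tilde\alpha_g|^s\le p(2s)^s$.

Now set
$$M_a(z)=\max_{g\in\mathcal G_a}\alpha_g,\qquad F_a(z)=\sum_{g\in\mathcal G_a}P(\tilde\alpha_g),\qquad F=F_0-F_1.$$
Since $\deg P\le t$, the statistic $F$ is a sum of functions of at most $t$ coordinates. Perfect obfuscation forces it to have the same mean on both groups. On the other hand, $F$ controls how well $z$ can fit either group.

**Lemma 3.5 (Key lemma).** For large $t$ and every $z\in[q]^m$,
$$M_0(z)\le c+F(z)+4\varepsilon,\qquad M_1(z)\le c-F(z)+4\varepsilon.$$

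Averaging each inequality over its own group gives the lower bound.

**Theorem 3.3.** For large $t$, every encoder for the tasks (1) satisfies
$$\mathrm{Err}_0(Z)+\mathrm{Err}_1(Z)\ \ge\ 2(1-1/q)(1-c)-8\varepsilon-4p^s14^t\,\mathrm{Adv}_t(Z).$$

**Remark** Every task here has $d_{\rm JS}=0$, and so does every $s$-tuple of tasks. The coefficient of the advantage is $t^{O(t)}$. The bound therefore persists up to advantage $t^{-Kt}$, for a large enough constant $K$.

### 3.3 The Trade-off at Positive Advantage

The coefficient of the advantage in Theorem 3.3 cannot in general be subexponential.

**Theorem 3.4.**

1. Suppose $\mathrm{Adv}_s(Y)=0$. The output of $T_b$ has $\mathrm{Adv}_t\le e^{-\Omega(t)}$ if $0\le b<\theta$. For $q=2$, this holds for all $0\le b<\sqrt{\theta(2-\theta)}$.
2. For every fixed $\delta\in(0,1]$,
$$C_\infty(s,t,\delta)\longrightarrow(1-\delta)\min\{1,\,2-2\theta\}.$$

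**Remark** Theorems 3.1 and 3.4 give the whole limiting curve for $q=\infty$. It is linear on $(0,1]$, and for $\theta>1/2$ it jumps at $\delta=0$.

For binary tasks with $t=2s$, perfect obfuscation costs $1/2$ in the worst case. Exponentially small advantage allows any joint error above $1-\sqrt3/2\approx0.134$. One fixed coalition could even be served perfectly at this lower cost, by using a maximal coupling to equalize its two output laws. So no argument confined to the tasks of a single coalition can prove Theorem 3.3.

## 4 Related Work

**Attribute Obfuscation** The vendor model, the joint error criterion and the inference advantage follow Zhao et al. [1]. For one task, Zhao and Gordon [2] give the sharp bound in terms of base rates. Xian, Yin and Zhao [3] characterize the optimum with several classes and noisy labels, and Zhao et al. [4] study the corresponding information plane. Strack and Yang [5] characterize the signals that are independent of a protected attribute. Liu and Wang [6] design one release for several possible tasks. These works constrain the release as a whole, which corresponds to $t=m$. The danger of combining separately sanitized releases is well known [7]. We know of no earlier determination of the accuracy cost when all the overlapping coalitions of size $t$ are constrained.

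**Secret Sharing and Bounded Indistinguishability** The condition $\mathrm{Adv}_s(Y)=0$ is the $s$-wise indistinguishability of Bogdanov, Ishai, Viola and Williamson [9]. In that language, Theorem 3.1 gives the worst-case Hamming transport distance from $s$-wise to $t$-wise indistinguishable pairs. Approximate and exact versions of such conditions are known to behave differently [10, 11], with bounds that depend on the number of coordinates. Our upper bound has no such dependence. Steinfeld, Pieprzyk and Wang [12] raise the threshold of Shamir's scheme by adding small noise to the shares. Their aim is to keep the secret recoverable, while ours is to keep as many shares as possible unchanged. The binary case of Theorem 3.4(1) adapts the truncation in van Dam's oracle interrogation algorithm [13]. The same constant occurs in Tietäväinen's bound on covering radius [14].

**Incomplete Polynomials** Lorentz [15] discovered the threshold $\theta^2$ for polynomials on $[0,1]$. Its sharpness and the associated approximation theorem are due to Saff and Varga [16, 17] and von Golitschek [18]. The growth estimate we use goes back to [17, 19]. The duality between moment matching and polynomial approximation is standard [20], and Lemma 3.4(3) is a Johnson-type list bound. Our contribution is to show that the polynomial threshold governs all encoders.

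## 5 Conclusion

We determined the asymptotic worst-case cost of extending perfect attribute obfuscation from $s$ colluding vendors to $t$. It can be constant even though every single-task lower bound is zero, and randomized response with rare decoys or the one-group baseline attains it. The cost depends on $s/t$ for binary tasks and on $(s/t)^2$ for five or more classes. We leave open a closed form for three and four classes, and the exact cost at positive advantage for a fixed number of classes.

## Broader Impact

A guarantee proved for one recipient should not be assumed to hold after recipients combine their data. Our hard instances are algebraic and our results asymptotic, so they limit universal guarantees without predicting the cost on a particular dataset. Our encoder also gives some individuals inaccurate predictions by design, which may be unacceptable for consequential decisions.

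# Appendix

## A Technical Tools

**Theorem A.1 ([16, 18]).** Let $0<\theta<1$. Every continuous function on $[0,1]$ with support in $(\theta^2,1]$ is a uniform limit on $[0,1]$ of polynomials of type $\theta$.

**Lemma A.1 (cf. [17, 19]).** Let $P$ have type $\theta$ and degree $n$. For real $x<\theta^2$,
$$|P(x)|\le\|P\|_{[\theta^2,1]}\,\Gamma(x)^n,\qquad\Gamma(x)=\frac{1+r}{1-r}\Big(\frac{|r-\theta|}{r+\theta}\Big)^\theta,\qquad r=\sqrt{\frac{\theta^2-x}{1-x}}.$$
Moreover, $\Gamma(x)<1$ for $0\le x<\theta^2$.

*Proof.* The map $x\mapsto r$ takes the complement of $[\theta^2,1]$ in the Riemann sphere conformally onto the right half-plane. It sends $\infty$ to $1$ and $0$ to $\theta$. The function
$$P(x)\Big(\frac{1-r}{1+r}\Big)^n\Big(\frac{r+\theta}{r-\theta}\Big)^{\operatorname{ord}P}$$
is therefore holomorphic on that complement, with boundary modulus $|P|$. The bound follows from the maximum principle and $\operatorname{ord}P\ge\theta n$.

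We have $\Gamma(0)=0$. For $0<x<\theta^2$ we have $0<r<\theta$, and
$$\tfrac12\ln\Gamma(x)=\operatorname{artanh}r-\theta\operatorname{artanh}(r/\theta)<0$$
by strict convexity of $\operatorname{artanh}$ on $[0,1)$. ∎

**Lemma A.2.** For large $t$, if $\deg P\le t$ and $\|P\|_{[0,1]}\le1$, then the absolute values of the coefficients of $P$ sum to at most $7^t$.

*Proof.* The unit disc lies in the ellipse $|x|+|x-1|\le3$, where Bernstein's growth inequality gives $|P|\le(3+\sqrt8)^t\le6^t$. By Cauchy's estimate, each of the $t+1$ coefficients is at most $6^t$ in absolute value. ∎

## B Missing Proofs

### Proof of Proposition 2.1

If $A=0$, release $Y$. If $A=1$, release an independent sample from $\mathcal D_0$. The release is independent of $A$, and $\mathrm{Err}_0=0$. Since $s\ge1$, the label $Y_i$ has the same law $\pi_i$ in both groups. The error on task $i$ in group $1$ is thus $1-\sum_y\pi_i(y)^2\le1-1/q$. ∎

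### Proof of Lemma 3.1

*General bounds.* By Lemma A.1, no polynomial of type $\theta$ attains its norm in $(0,\theta^2)$. Hence $b_q(\theta)\ge\theta^2$.

Fix $\xi\in(\theta^2,1)$. Take a continuous nonnegative function with maximum $1$ and support in $(\theta^2,\xi)$. By Theorem A.1, some $P$ of type $\theta$ approximates it within $1/3$. This $P$ attains its norm on $[0,1]$ at a point $\xi_0\in(\theta^2,\xi)$. The polynomial $P(x^2)$ has type $\theta$ and attains its norm on $[-1,1]$, hence also on $I_q$, at $\sqrt{\xi_0}$. Letting $\xi\downarrow\theta^2$ gives $b_q(\theta)\le\theta$.

*Five or more classes.* Here $I_q\subseteq[-1/4,1]$. Suppose first that $\theta\ge1/\sqrt2$. We claim that $\Gamma<1$ on $[-1/4,0]$. On this interval $r\ge\theta$, and both $r$ and $\Gamma$ increase as $x$ decreases. At $x=-1/4$,
$$1-r^2=4(r^2-\theta^2)=\tfrac45(1-\theta^2).$$
Using $\theta<r<1$, we obtain
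$$\Gamma(-\tfrac14)=\frac{(1+r)^2}{4(r+\theta)^2}\Big(\frac{5(r+\theta)^2}{1-\theta^2}\Big)^{1-\theta}\le\frac{(1+\theta)^2}{16\theta^2}\Big(\frac{5(1+\theta)}{1-\theta}\Big)^{1-\theta}.$$
The first factor on the right is at most $(3+2\sqrt2)/16<0.365<1/e$. The logarithm of the second has derivative
$$\frac2{1+\theta}-\ln\frac{5(1+\theta)}{1-\theta}<0,$$
and at $\theta=1/\sqrt2$ that logarithm is less than $0.293\cdot3.38<1$. This proves the claim.

By Lemma A.1, the polynomial $P$ above therefore attains its norm on $I_q$ at $\xi_0$. So $b_q(\theta)=\theta^2$. For $\theta<1/\sqrt2$, monotonicity gives $b_q(\theta)\le1/2$.

*Two classes.* Let $Q$ have type $\theta$ and $\|Q\|_{[-1,1]}=1$. Splitting $Q^n$ into even and odd parts, write
$$Q(x)^n=E(x^2)+O(x^2)/x.$$
The polynomials $E$ and $O$ are bounded by $1$ on $[0,1]$. Each is either zero or of type $\theta$ with degree at least $n/2$. For $0<x<\theta$, Lemma A.1 gives
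$$|Q(x)|^n\le(1+1/x)\,\Gamma(x^2)^{n/2}\longrightarrow0\qquad(n\to\infty).$$
Thus $|Q(x)|<1$, and $b_2(\theta)\ge\theta$. ∎

### Proof of Lemma 3.2

Choose $\nu>0$ with $\theta/(1+2\nu)>\theta'$. Let $P$ lie in the span of $x^{s+1},\dots,x^t$, with $\|P\|_{I_q}=1$. For large $t$, the polynomial
$$Q(x)=P(x)\big(1-(x-b)^2/4\big)^{\lfloor\nu t\rfloor}$$
has type $\theta'$. By Definition 3.1, it attains its norm on $I_q$ outside $(0,b_q(\theta'))$. Such a point is at distance at least $d=\min\{b,\,b_q(\theta')-b\}$ from $b$. Hence
$$|P(b)|=|Q(b)|\le(1-d^2/4)^{\lfloor\nu t\rfloor}.$$
Evaluation at $b$ thus has norm $e^{-\Omega(t)}$ on this subspace of $C(I_q)$. The Hahn–Banach and Riesz theorems represent it by a signed measure of the same norm. ∎

### Proof of Theorem 3.2

Let $|S|\le t$ and $\phi:[q]^S\to\mathbb R$. Let $U_i$ be the operator that averages coordinate $i$ uniformly. On functions of that coordinate, $T_\alpha$ acts as $U_i+\alpha(\mathrm{Id}-U_i)$. The expected value of $\phi$ after applying $T_\alpha$ to $y$ is therefore
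$$\sum_{J\subseteq S}\alpha^{|J|}\phi_J(y),\qquad\phi_J=\prod_{i\in J}(\mathrm{Id}-U_i)\prod_{i\in S\setminus J}U_i\ \phi.$$
Each $\phi_J$ depends only on $y_J$. Since $\mathrm{Adv}_s(Y)=0$, the polynomial
$$\Delta(\alpha)=\sum_{J\subseteq S}\alpha^{|J|}\big(\mathbb E_{\mathcal D_0}\phi_J-\mathbb E_{\mathcal D_1}\phi_J\big)$$
lies in the span of $\alpha^{s+1},\dots,\alpha^t$. Using a decoy exchanges the groups and so reverses the sign. By Lemma 3.2,
$$\mathbb E[\phi(Z_S)\mid A=0]-\mathbb E[\phi(Z_S)\mid A=1]=\frac{\Delta(b)+\int\Delta\,d\sigma_--\int\Delta\,d\sigma_+}{1+\eta}=0.$$
Hence $\mathrm{Adv}_t(Z)=0$. The first action has error at most $(1-1/q)(1-b)$, and the other two have total probability at most $\eta$. ∎

### Proof of Lemma 3.3

We build a polynomial with a single peak and then average its dilations.

*The peak.* Since $b_q(\theta')<c$, there are $\xi\in(0,c)$ and $R_0$ of type $\theta'$ with $|R_0(\xi)|=\|R_0\|_{I_q}=1$. Fix $\theta''\in(\theta,\theta')$. For a large enough constant $k$,
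$$R(x)=R_0(x)^{2k}\big(1-(x-\xi)^2/4\big)$$
has type $\theta''$. On $I_q$ we have $0\le R\le1$, with $R=1$ only at $\xi$.

Let $n=\lfloor t/\deg R\rfloor$ and $\gamma=(\theta''-\theta)/2$. Then $\deg R^n\le t$, and $\operatorname{ord}R^n\ge s+\gamma t$ for large $t$. Put
$$L=\int_0^1R(v)^n\,\frac{dv}v,\qquad\mu(dv)=\frac{R(v)^n}{L}\,\frac{dv}v\quad\text{on }(0,1].$$
The function $R(v)/v$ is bounded, so $L$ is finite. Continuity at $\xi$ gives $L\ge e^{-o(t)}$. Outside any fixed neighborhood of $\xi$, $R(v)^n/v$ is uniformly exponentially small. The probability measures $\mu$ therefore concentrate at $\xi$.

*The ramp.* Let $c'=c+\varepsilon/2$. Take a continuous $\psi:[0,\infty)\to[0,1]$ that equals $(x-c')_+$ on $[0,1]$ and vanishes on $[2,\infty)$. Define
$$P(x)=\frac1L\int_{\xi/2}^{\xi/c'}R(xw)^n\,\psi(\xi/w)\,\frac{dw}w.$$
This polynomial inherits the bounds on the degree and order of $R^n$. Since $\xi/c'<1$, we have $xw\in I_q$ whenever $x\in I_q$.

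If $x\in I_q$ and $x\le c$, then $xw\le\xi c/c'<\xi$. On this range $R$ is bounded by a constant below $1$. Together with $L\ge e^{-o(t)}$, this proves property 3.

For $0<x\le1$, the substitution $v=xw$ gives
$$P(x)=\int\psi(\xi x/v)\,\mu(dv).$$
Hence $0\le P\le1$ on $[0,1]$, which completes property 1. Since $\psi$ is bounded and uniformly continuous and $\mu$ concentrates at $\xi$, we also get $P\to\psi$ uniformly on $[c,1]$. Together with property 3, this gives property 2. ∎

### Proof of Lemma 3.4

Write $\chi(y,y')=\langle e_y,e_{y'}\rangle$, where the unit vectors $e_y$ are the vertices of a regular simplex centered at the origin. By pairwise independence, the functions $h\mapsto e_{h(v)}$, for $v\in\mathbb F_p$, are orthonormal under $\mathbb E_h\langle\cdot,\cdot\rangle$. Bessel's inequality gives
$$\sum_v\rho_u(v)^2\le1\qquad\text{for every }u.\tag{2}$$
Under $\mathbb E_{u,h}\langle\cdot,\cdot\rangle$, the arrays $\mathbf z=(e_{z_{u,h}})$ and $\mathbf y_g=(e_{h(g(u))})$ are unit vectors, and $\alpha_g=\langle\mathbf z,\mathbf y_g\rangle$. For $g\ne g'$,
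$$\langle\mathbf y_g,\mathbf y_{g'}\rangle=\Pr_u\big(g(u)=g'(u)\big)\in[0,s/p].\tag{3}$$

*Part 1.* By (2) and Cauchy–Schwarz, $|\bar\alpha|\le p^{-1/2}$. Both claims now follow from $\alpha_g\in I_q$.

*Part 2.* Any three labels satisfy $\chi(y'',y)+\chi(y'',y')\le1+\chi(y,y')$. Average this over the vendors and apply (3).

*Part 3.* Suppose $N$ polynomials have $|\tilde\alpha_g|>p^{-1/4}$. Each of them has $|\alpha_g|\ge p^{-1/4}-p^{-1/2}\ge p^{-1/4}/2$. By (3), the Gram matrix of their vectors $\mathbf y_g$ has operator norm at most $1+Ns/p$. Summing over these polynomials,
$$\frac N{4\sqrt p}\le\sum_g\alpha_g^2\le1+\frac{Ns}p.$$
For large $t$ we have $s\le\sqrt p/8$, so $N\le8\sqrt p$.

*Part 4.* Draw $g$ uniformly from $\mathcal G_a$ and put $W_u=\rho_u(g(u))-\mathbb E_v\rho_u(v)$. These variables are $s$-wise independent, have mean zero and satisfy $|W_u|\le2$. By (2), $\sum_u\mathbb EW_u^2\le1$. Also $\alpha_g-\bar\alpha=p^{-1}\sum_uW_u$.

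Let $d\in\{s-1,s\}$ be even. Expand $\mathbb E(\sum_uW_u)^d$ and group the terms by the partition of the $d$ positions into equal indices. A partition with a singleton contributes zero. In any other partition, a block of size $j$ contributes a factor of at most $\sum_u\mathbb E|W_u|^j\le2^j$. There are at most $d^d$ partitions, so the moment is at most $(2d)^d$. Since $|\tilde\alpha_g|\le1$,
$$\sum_{g\in\mathcal G_a}|\tilde\alpha_g|^s\le\sum_{g\in\mathcal G_a}\tilde\alpha_g^{\,d}\le p^{s-d}(2d)^d\le p(2s)^s.\qquad∎$$

### Proof of Lemma 3.5

All estimates below are uniform in $z$. We split the sum defining $F_a$ into three parts.

*Terms with $|\tilde\alpha_g|\le p^{-1/4}$.* Lemmas 3.3(1) and A.2 give $|P(x)|\le7^t|x|^{s+\gamma t}$ for $|x|\le1$. By Lemma 3.4(4) and $p\ge t^{8/\gamma}$, these terms have total absolute value at most
$$7^t\,p^{-\gamma t/4}\,p(2s)^s\le(14t)^t\,t^{B-2t}=o(1).$$

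*Other terms with $\tilde\alpha_g\le c$.* By Lemmas 3.3(3) and 3.4(3), their total absolute value is at most $8\sqrt p\,e^{-\kappa t}$. This is $o(1)$ because $p\le2t^B$.

*Terms with $\tilde\alpha_g>c$.* Since $c>1/2$, parts 1 and 2 of Lemma 3.4 allow at most one such term. If it exists, it comes from the $g$ that attains $M_a$.

By Lemmas 3.3(2) and 3.4(1), whether or not that term exists,
$$|F_a-(M_a-c)_+|\le\varepsilon+o(1)\le2\varepsilon.\tag{4}$$
Lemma 3.4(2) also gives $M_0+M_1\le2c$ for large $t$. It follows that
$$M_0\le c+(M_0-c)_+-(M_1-c)_+.$$
Indeed, this is immediate if $M_1\le c$, and otherwise it follows from $M_0\le c-(M_1-c)$. Substituting (4) proves the first inequality of the lemma. The second is symmetric. ∎

### Proof of Theorem 3.3

As a function of $z$, each $\tilde\alpha_g$ is an average of functions of one coordinate, each bounded by $2$ in absolute value. For $j\le t$, the power $\tilde\alpha_g^{\,j}$ is therefore an average of functions of at most $t$ coordinates, each bounded by $2^t$. Its means on the two groups differ by at most $2^{t+1}\mathrm{Adv}_t(Z)$. Summing over the $2p^s$ polynomials and using Lemma A.2,
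$$\mathbb E[F(Z)\mid A=0]-\mathbb E[F(Z)\mid A=1]\le4p^s14^t\,\mathrm{Adv}_t(Z).$$
Lemma 3.5 now gives
$$\sum_{a=0}^1\mathbb E[M_a(Z)\mid A=a]\le2c+8\varepsilon+4p^s14^t\,\mathrm{Adv}_t(Z).$$
Given $A=a$, the true polynomial lies in $\mathcal G_a$. Hence
$$\mathrm{Err}_a(Z)\ge(1-1/q)\big(1-\mathbb E[M_a(Z)\mid A=a]\big).$$
Adding the bounds for the two groups proves the theorem. ∎

### Proof of Theorem 3.1

*Upper bound.* If $\beta_q(\theta)=1/2$, use Proposition 2.1. Otherwise take $1/2<b<\beta_q(\theta)$. By continuity, $b<b_q(\theta')$ for some $\theta'<\theta$. Apply Theorem 3.2 and let $b\uparrow\beta_q(\theta)$.

*Lower bound.* Let $q$ be finite and $\beta_q(\theta)<c<1$. By continuity, $\beta_q(\theta')<c$ for some $\theta'>\theta$. Apply Theorem 3.3, then let $\varepsilon\downarrow0$ and $c\downarrow\beta_q(\theta)$. For $q=\infty$, use $C_\infty\ge C_{q'}$ for every finite $q'\ge5$, note that $\beta_{q'}=\beta_\infty$, and let $q'\to\infty$.

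The explicit formulas, and continuity in those cases, follow from Lemma 3.1. ∎

### Proof of Theorem 3.4

*Part 1.* The channel $T_b$ keeps each label with probability $b$ and otherwise replaces it by a uniform symbol. Conditional on a set of at most $s$ labels being kept within a coalition, its view is independent of $A$. So
$$\mathrm{Adv}_t\le\Pr(\mathrm{Bin}(t,b)>s),$$
which is $e^{-\Omega(t)}$ for $b<\theta$, uniformly in $q$.

For $q=2$, use labels $\pm1$ and set
$$\lambda_0=\frac{\sqrt{1+b}+\sqrt{1-b}}2,\qquad\lambda_1=\frac{\sqrt{1+b}-\sqrt{1-b}}2.$$
Then $\lambda_0^2+\lambda_1^2=1$. The assumption on $b$ says that $\lambda_1^2=(1-\sqrt{1-b^2})/2<\theta/2$. On a coalition of size $n\le t$, the probability of output $z$ given labels $y$ is $w_y(z)^2$, where
$$w_y(z)=2^{-n/2}\sum_{J\subseteq[n]}\lambda_0^{n-|J|}\lambda_1^{|J|}\prod_{i\in J}y_iz_i.$$
Let $w'_y$ keep only the terms with $|J|\le s/2$. By orthogonality, $\|w'_y\|_2\le\|w_y\|_2=1$ and
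$$\|w_y-w'_y\|_2^2\le\zeta:=\Pr\big(\mathrm{Bin}(t,\lambda_1^2)>s/2\big)\le e^{-\Omega(t)}.$$
By Cauchy–Schwarz, $\sum_z|w_y(z)^2-w'_y(z)^2|\le2\sqrt\zeta$. For each $z$, $w'_y(z)^2$ has degree at most $s$ in $y$, so it has the same mean under $\mathcal D_0$ and $\mathcal D_1$. Therefore $\mathrm{Adv}_t\le2\sqrt\zeta$.

*Part 2, upper bound.* Fix $0<b<\theta$ and $0<\delta'<\delta$. With probability $\delta'$, release $Y$. Otherwise use the better of $T_b$ and the encoder of Proposition 2.1. For large $t$ the advantage is at most $\delta$, and the joint error is at most $(1-\delta')\min\{1,2-2b\}$. Let $b\uparrow\theta$ and $\delta'\uparrow\delta$.

*Part 2, lower bound.* Fix $s,t$ and put $c=\max\{1/2,s/t\}$. Let $p>t$ be prime, and take $q=m=p$. The labels are the unhashed shares $Y_u=g(u)$, with $g$ uniform in $\mathcal G_A$. Let $S$ be an independent uniform $t$-subset of $\mathbb F_p$.

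Let $V$ be the fraction of $S$ on which $Z$ agrees with $g$. Let $N_a$ be the largest fraction of $S$ on which $Z$ agrees with a member of $\mathcal G_a$. The statistic
$$H=(N_0-c)_+-(N_1-c)_+$$
depends only on $(S,Z_S)$, and $|H|\le1-c$.

Condition on $A=0$, $g$ and $Z$. Call $S$ *bad* if some $g'\in\mathcal G_1$ agrees with $Z$ at $s+1$ points of $S$, one of which is a root of $g-g'$. List $S$ in random order, and choose $s$ positions and one further position. The values of $Z$ at the first $s$ determine $g'$. The further point is then a root of $g-g'$ with probability at most $s/(p-s)$. By a union bound, $S$ is bad with probability at most
$$\omega=\frac{t\,2^t\,s}{p-s}.$$

If $N_1\le c$, then $V\le N_0\le c+H$. If $N_1>c$ and $S$ is not bad, the polynomial attaining $N_1$ agrees with $Z$ at more than $s$ points of $S$, and $Z$ disagrees with $g$ at all of them. In that case
$$V\le1-N_1\le c-(N_1-c)\le c+H.$$
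In every case $V-c-H\le1$. Since $\mathbb E[V\mid A=a]=1-\mathrm{Err}_a$, this argument and its counterpart for $A=1$ give
$$1-\mathrm{Err}_0\le c+\mathbb E[H\mid A=0]+\omega,\qquad1-\mathrm{Err}_1\le c-\mathbb E[H\mid A=1]+\omega.$$
The two means of $H$ differ by at most $2(1-c)\mathrm{Adv}_t(Z)$. Hence
$$\mathrm{Err}_0+\mathrm{Err}_1\ge2(1-c)\big(1-\mathrm{Adv}_t(Z)\big)-2\omega.$$
Letting $p\to\infty$ yields $C_\infty(s,t,\delta)\ge(1-\delta)\min\{1,\,2-2s/t\}$. ∎
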